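# Perceptrons with arbitrarily correlated, randomly oriented patterns: a variational formula for the Gardner volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single-layer perceptron with pattern matrix $X=X_0V$, where $V$ is a Haar orthogonal matrix. The matrix $X_0$, the labels and the prior on the sphere of weights are deterministic and need have no product structure. For Lipschitz log-likelihoods and $X_0$ of bounded norm, we prove a variational formula for the Gardner volume at every temperature. We also determine, up to $o(\sqrt N)$, the distance from any set of weights to the set of exact classifiers. Both results follow from a formula for a quenched integral over the orthogonal group. The general formula contains a decomposition into phases. For binary weights, a concave log-likelihood and a pattern ratio below one, no decomposition is needed.

## 1. Introduction

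For independent patterns, the storage problem of the perceptron [2] is now largely settled. The spherical formula at nonnegative margin is a theorem [3], and so is the capacity $0.833$ of binary weights [4].

Shinzato and Kabashima [1] asked how correlations among the patterns change these results. They allowed any singular value spectrum, took both sets of singular vectors to be Haar distributed, and applied the replica method. Their two Haar assumptions are of different kinds. Random right singular vectors only put the data in a generic orientation relative to the weights. Random left singular vectors replace the actual geometry of the data, and its relation to the labels, by a random model.

Several related free energies have recently been computed at all temperatures. The preprints [5] treat the Ising perceptron with Gaussian patterns, the spherical perceptron with bi-orthogonally invariant patterns, and orthogonally invariant Ising spin glasses. Non-convex Gaussian models are treated in [6], and earlier replica symmetric results for invariant couplings are in [7]. These works concern product or spherical priors. For two general convex cones in random relative position, the intersection threshold is known [8]. We know of no exact result for two arbitrary sets.

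In this paper we remove the assumption on the left singular vectors, together with the randomness of the labels and the factorization of the prior. Clustered data, labels given by a teacher, and the ensembles of [1] with bounded spectrum are all covered. The resulting formula divides the Gaussian field of a spherical model between the weights and the data, which then decouple.

The proof connects the two sides a small block of coordinates at a time. After each block, the system is split into pieces with a smooth free energy, and the trial parameters are optimized again. Convexity in the reciprocal susceptibility shows that this splitting costs nothing to first order.

Several ingredients come from earlier work. The form of the functional is suggested by expectation consistent inference and the Crisanti–Sommers formula [9]. Replacing connections by messages follows interpolation methods for spin glasses and codes [10]. The control representation is from [11], and the covariance estimate is the usual one of stochastic localization [12].

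Section 2 defines the problem. Section 3 states and proves the main formula, with three lemmas proved in the appendices. Section 4 applies it to perceptrons, and section 5 is a summary.

## 2. Problem definition

Let $S_N\subset\mathbb R^N$ be the sphere of radius $\sqrt N$. Fix a $p\times N$ matrix $X_0$ and labels $y_j=\pm1$. Put $X=X_0V$, with $V$ Haar distributed on $O(N)$. The Gram matrix $XX^{\rm T}$ is thus arbitrary.

For a probability measure $\mu$ on $S_N$, the Gardner volume is
$$
\mathcal V=\int\mu(dw)\,e^{U(Vw)},\qquad U(x)=\sum_{j=1}^pf\big(y_j(X_0x)_j\big).\tag{1}
$$
We assume that $U$ is $L_0\sqrt N$-Lipschitz, with $L_0$ fixed. This holds if $f$ is Lipschitz and $p/N$ and $\|X_0\|$ are bounded.

For storage, let $W\subset S_N$ be the set of allowed weights. Let $W_0\subset S_N$ be the set of $x$ that classify the rows of $X_0$ with a prescribed margin. When both are nonempty, put
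$$
d=N^{-1/2}\operatorname{dist}(VW,W_0).\tag{2}
$$

Both quantities reduce to one integral. Define
$$
\Omega(r)=\min_{\lambda>0}\tfrac12\left(r/\lambda+\lambda-1-\ln\lambda\right).
$$
This function is smooth and concave, and $0\le\Omega(r)\le\sqrt r$. The average of $e^{x\cdot z}$ over $x\in S_N$ is $e^{N\Omega(|z|^2/N)+o(N)}$. For a finite nonzero measure $\nu$ on pairs $a=(a_1,a_2)$ of vectors with $|a_s|\le L\sqrt N$, put
$$
\mathcal Z(\nu)=\int\nu(da)\,\exp\!\Big[N\Omega\big(|Va_1+a_2|^2/N\big)\Big].\tag{3}
$$
We write $|\nu|$ for the mass of $\nu$.

## 3. Analysis

### 3.1. A formula for the quenched integral

Fix $\tau\in(1/2,1)$, and let $m$ be the distribution function of a probability measure on $[0,\tau]$. A *clock* is a nondecreasing function starting from zero. For Lipschitz clocks $b_1,b_2$ and a function $T$ on $(\mathbb R^n)^2$, put $\mathcal C_b[T]=\Phi(0,0)$, where
$$
\partial_t\Phi+\tfrac12\sum_sb_s'\left(\operatorname{tr}\nabla_s^2\Phi+m|\nabla_s\Phi|^2\right)=0,\qquad\Phi(\tau,\cdot)=T.\tag{4}
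$$
For $\pi=(m,b_1,b_2,\gamma_1,\gamma_2)$ and a measure $\nu$ on $(\mathbb R^n)^2$, define
$$
F(\nu;\pi)=\frac1N\,\mathcal C_b\Big[\ln\int\nu(da)\exp\sum_s\big(z_s\cdot a_s+\tfrac12\gamma_s|a_s|^2\big)\Big].
$$
The theorem concerns $n=N$, but the proof also uses $n<N$.

The trial parameters are $m$, a measurable function $\kappa:[0,\tau]\to[0,1]$, and numbers $\ell_1,\ell_2>0$. With $\kappa_1=\kappa$ and $\kappa_2=1-\kappa$, set
$$
u(t)=\Big(1-\tau+\int_t^\tau m\Big)^{-1},\qquad h_s'=\kappa_su^2,\qquad h_0=h_1+h_2,
$$
$$
\Lambda_s(t)=\ell_s+\int_0^tm\,dh_s,\qquad\lambda_s=\Lambda_s(\tau),\qquad\lambda_0=u(\tau).
$$
They determine $\pi$ through $b_s'=h_s'/\Lambda_s^2$ and $\gamma_s=1/\lambda_s$. For a clock $h$ and $\lambda>\int m\,dh$, let
$$
G(\lambda,h)=\frac12\Big[\lambda-1-\ln\lambda+\int\frac{dh(t)}{\lambda-\int_t^{\rm end}m\,dh}\Big].
$$
Finally, define
$$
J(\nu)=F(\nu;\pi)+\frac nN\mathcal A_0,\qquad\mathcal A_0=G(\lambda_1,h_1)+G(\lambda_2,h_2)-G(\lambda_0,h_0),
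$$
$$
\mathcal P(\nu)=\sup_\kappa\,\inf_{m,\ell}J(\nu),\qquad\mathcal P^*(\nu)=\inf_{\nu=\sum_i\nu_i}\ \max_i\mathcal P(\nu_i).\tag{5}
$$
The last infimum is over decompositions into at most $N^4$ nonnegative measures. It separates phases with different order parameters.

**Theorem 1.** *Fix $L\ge1$ and $\tau$ with $0<1-\tau<1/(6L^2)$. For every sequence of finite nonzero measures $\nu_N$ supported on $|a_1|,|a_2|\le L\sqrt N$,*
$$
\Big|\frac1N\ln\mathcal Z(\nu_N)-\mathcal P^*(\nu_N)\Big|\le5L^2\sqrt{1-\tau}+o_P(1).
$$
*If $\nu_N$ is a product of a measure for $a_1$ and a measure for $a_2$, it suffices to decompose the two factors separately.*

The formula is therefore exact when $N\to\infty$ and then $\tau\to1$.

### 3.2. Convexity of the trial functional

We first recall standard properties of (4). They follow from Itô's formula, or from the Cole–Hopf recursion for step functions $m$ [11].

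Under the *tilted law*, the field $Z_s$ is a Brownian motion with clock $b_s$ and drift $mb_s'\nabla_s\Phi$. At time $\tau$, the point $a$ is drawn from the Gibbs measure. Write $\mathbb E_t$ for conditional expectation at time $t$.

**(a)** The function $\Phi(t,\cdot)$ is convex and $C\sqrt N$-Lipschitz. For each species, $M_t=\nabla\Phi(t,Z_t)=\mathbb E_ta$, and
$$
\nabla^2\Phi\succeq m(t)\operatorname{Cov}_t(a),\qquad\operatorname{tr}\nabla^2\Phi+m|M_t|^2=\mathbb E_t\Big[|a|^2-\int_{(t,\tau]}|M|^2dm\Big].\tag{6}
$$

**(b)** The first variation of $F$ is
$$
2N\dot F=\sum_s\mathbb E\Big[\int\dot m\,b_s'|M_s|^2dt+\int\dot b_s'\Big(|a_s|^2-\int_{(t,\tau]}|M_s|^2dm\Big)dt+\dot\gamma_s|a_s|^2\Big].\tag{7}
$$
Hence $F$ is Lipschitz in $m\in L^1$, $b\in L^\infty$ and $\gamma$, uniformly in $\nu$ and $N$.

**(c)** If the Gibbs weights are multiplied by $e^{g}$, the change $D$ of $\Phi$ solves (4) with the tilted process in place of Brownian motion. Thus $D_t$ is a supermartingale, and
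$$
D_t\ge m(t)^{-1}\ln\mathbb E_te^{m(t)g}\ge\mathbb E_tg.\tag{8}
$$

**(d)** For a sum of at most $N^4$ measures,
$$
F\Big(\sum_i\nu_i\Big)\le\max_iF(\nu_i)+C\sqrt{\ln N/N}.\tag{9}
$$
Indeed, replacing $m$ by $m\vee\epsilon$ costs $C\epsilon$, and after this replacement $e^{\epsilon NF}$ is subadditive.

It is useful to enlarge the system by Gaussian variables $v_1,v_2\in\mathbb R^n$. The *enlarged system* has clocks $h_s$ and terminal function
$$
T^e(z)=\ln\int\nu(da)\prod_s\int\frac{dv_s}{(2\pi)^{n/2}}\,e^{v_s\cdot(a_s+z_s)-\lambda_s|v_s|^2/2}.
$$
Substitution in (4) shows that its solution is
$$
\Phi^e(t,z)=\Phi\Big(t,\frac{z_1}{\Lambda_1},\frac{z_2}{\Lambda_2}\Big)+\sum_s\Big[\frac{|z_s|^2}{2\Lambda_s}+\frac n2\int_t^\tau\frac{dh_s}{\Lambda_s}-\frac n2\ln\lambda_s\Big].\tag{10}
$$
Identities (6) and (7) hold for it with $v$ in place of $a$.

**Lemma 1.** *For fixed $\kappa$, the functional $J$ is convex in $\theta=(u,\ell_1,\ell_2)$. Moreover, for $n\le N$,*
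$$
0\le\mathcal P(\nu)-N^{-1}\ln|\nu|\le2L\sqrt{n/N}.\tag{11}
$$

*Proof.* The admissible $u$ form a convex set, since harmonic means of positive concave functions are concave. Because $mu^2=u'$, the control representation of (4) reads
$$
\Phi^e(0,0)=\sup_\alpha\mathbb E\Big[T^e(z)-\frac12\sum_s\int\kappa_su'|\alpha_s|^2dt\Big],\qquad z_s=\int\sqrt{\kappa_s}\,u\,dB_s+\int\kappa_su'\alpha_s\,dt.
$$
Here $B_s$ are standard Brownian motions, and $\alpha$ is adapted and square integrable.

For fixed $\alpha$, the cost, $z_s$ and $\lambda_s$ are linear in $\theta$. The function $T^e$ is jointly convex in $(z,\lambda)$. The remaining terms of $J$ are affine, since $G(\lambda_0,h_0)=\text{const}+\frac12\int u$. This proves convexity.

For the lower bound in (11), take $\kappa=1$. Then $F\ge N^{-1}\ln|\nu|$ by Jensen's inequality, and $\mathcal A_0\ge0$ because $\lambda_0$ minimizes $G(\cdot,h_0)$. For the upper bound, take $m\equiv1$ and $\ell_s=L\sqrt{N/n}$. ∎

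### 3.3. Decomposition into pure measures

Moving every point by $o(\sqrt N)$ changes both sides of Theorem 1 by $o(1)$. We may therefore regard $\nu$ as a measure on a finite set of labels, each carrying a pair of vectors. Put $\alpha_0=3L^2(1-\tau)/\tau<1$, and assume from now on that $\alpha_0N\le n\le N$.

We regularize the optimization with a parameter $\eta>0$, which tends to zero after $N\to\infty$.

- The function $\kappa$ takes values in $[\eta,1-\eta]$.
- The function $u$ ranges over the convex hull of finitely many smooth functions. Their $m$ satisfy $m(0)=0$, $m(\tau)=1$ and $m'>0$, and form an $\eta$-net in $L^1$. The three conditions persist on a neighbourhood of this polytope in its affine hull.
- The pair $\ell$ ranges over a compact box in $(0,\infty)^2$. Since $2G(\lambda_s,h_s)\ge\ell_s-1-\ln\ell_s$, a fixed box contains all minimizers in its interior.

Let $\Theta$ be the resulting set of $\theta$. Let $R$ be a strongly convex quadratic function on $\Theta$, so small that $R$ and its derivatives along chords of $\Theta$ are at most $\eta$ in absolute value. Put
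$$
\mathcal P_\eta(\nu)=\sup_\kappa\min_{\theta\in\Theta}(J+R).
$$
By (b), $\mathcal P_\eta-\mathcal P\to0$ as $\eta\to0$, uniformly in $\nu$, $n$ and $N$.

Let $\Pi$ be the compact class of all $\pi$ with $0\le b_s',\gamma_s\le C_0$. The constant $C_0$ is much larger than the values that come from $\Theta$. Choose $\delta=\delta_N\to0$ sufficiently slowly, with $k=\delta N$ an integer and $\delta\ge1/\ln N$. Define
$$
\underline F(\nu;\pi)=\min_g\Big[F(e^g\nu;\pi)-\frac1{N|\nu|}\int g\,d\nu\Big]\le F(\nu;\pi).
$$
At the minimizer, the tilted law of the label is $\nu/|\nu|$. We call $\nu$ *pure* if $F-\underline F\le\delta^2$ on $\Pi$.

We call a one-parameter family in $\Pi$ *regular* if it satisfies three conditions:

- $m(0)=0$ and $m(\tau)=1$;
- $m$, $\sqrt{b_s'}$ and $\gamma_s$ have two bounded derivatives in the parameter;
- $\dot m/m$ is bounded and Lipschitz in $t$.

Line segments in $(\kappa,\theta)$ are regular, with bounds that depend on $\eta$.

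**Lemma 2.** *(i) Along a regular family, $F$ is semiconvex and $\underline F$ is semiconcave, uniformly in $\nu$ and $N$.*

*(ii) Every $\nu$ has a partition into at most $N^2$ cells, one of mass at most $e^{-N^{3/2}}|\nu|$, such that $F-\underline F\le\delta^2/2$ on each of the others.*

The proof is in Appendix A. By (i), limits of pure free energies are differentiable along regular families.

### 3.4. Connecting one block of coordinates

Let $O_1,O_2$ be independent uniform $n\times k$ orthonormal frames, and put $\alpha_s=O_s^{\rm T}a_s$. Define $\nu'$ by multiplying the weight of each label by
$$
\exp\big[k\Omega(|\alpha_1+\alpha_2|^2/k)\big]\,\mathbf 1\{|\alpha_1|^2,|\alpha_2|^2\le Kk\}\tag{12}
$$
and projecting $a_s$ onto the complement of $O_s$. Here $K$ is a large constant. The new measure has dimension $n-k$.

Consider a *convergent sequence*. By this we mean pure measures and trial parameters for which $n/N$ and $\theta$ converge, $\kappa$ converges weakly, and $F-N^{-1}\ln|\nu|$ converges uniformly on $\Pi$. Every sequence has such a subsequence. In the enlarged system, define
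$$
q_s(t)=\lim n^{-1}\mathbb E|\mathbb E_tv_s|^2,\qquad Q_s=\lim n^{-1}\mathbb E|v_s|^2.
$$
For $0<r<1$, put
$$
\rho_0(r)=m^{-1}(r),\qquad\rho_s=q_s\circ\rho_0,\qquad\chi_s(x)=Q_s-\int_0^1\max\{x,\rho_s(r)\}\,dr.
$$
Let $c_s$ be the clock $\int_0^x\chi_s^{-2}$, where $x$ runs from $0$ to $Q_s-1/\lambda_s$ and equals $q_s(t)$ at time $t$. The part before time $0$ has $m=0$, and the part after time $\tau$ has $m=1$. Jumps of $q_s$ are filled by time intervals on which $m$, $h_1$ and $h_2$ are constant. Define
$$
\mathcal E=\min_\lambda G(\lambda,c_1+c_2-h_0)+G(\lambda_0,h_0)-G(\lambda_1,c_1)-G(\lambda_2,c_2).\tag{13}
$$

**Lemma 3.** *The limits $Q_s$, and $q_s(t)$ for almost every $t$, exist and depend only on the limiting free energy and parameters. Each $c_s-h_s$ is a clock of total length at most $L^2/\alpha_0$, and $\mathcal E$ is uniformly bounded.*

*Given at most $N^4$ pure measures for each $N$, there are events of probability at least $1-e^{-\sqrt N}$ on which every convergent sequence chosen from them satisfies*
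$$
J(\nu')=J(\nu)+\delta\mathcal E+o(\delta).
$$
*This holds for $\theta$ in a neighbourhood of $\Theta$.*

**Lemma 4.** *Suppose that, along a convergent sequence, $\kappa$ is within $o(1)$ of optimal in $\mathcal P_\eta$ and $\theta$ is its minimizer. Then $|\mathcal E|\le\omega(\eta)$, where $\omega$ does not depend on the sequence and $\omega(\eta)\to0$ as $\eta\to0$.*

These lemmas are proved in Appendices B and C.

### 3.5. Proof of Theorem 1

Let $\mathcal J(\nu)$ be the largest value of $\mathcal P_\eta$ among pure restrictions of $\nu$.

*A touching estimate.* Let $\varphi(\theta)$ be the functional $J$ of a pure measure at fixed $\kappa$, and let $\theta_0$ minimize $\varphi+R$. Let $\epsilon\ge\delta^2$ be small. Suppose that a convex function $\psi$ satisfies $\psi\le\varphi+c+\epsilon$ within distance $\sqrt\epsilon$ of $\theta_0$, and $\psi(\theta_0)\ge\varphi(\theta_0)+c-\epsilon$. Then
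$$
\min_\Theta(\psi+R)\ge\min_\Theta(\varphi+R)+c-C_\eta\epsilon.\tag{14}
$$
To see this, compare $\psi$ and $\varphi$ with the semiconcave function of Lemma 2 at the points $\theta_0\pm\sqrt\epsilon\,e_i$. Convexity gives $|\nabla\psi(\theta_0)-\nabla\varphi(\theta_0)|\le C_\eta\sqrt\epsilon$. Now bound $\psi$ below by its tangent plane, and use the optimality of $\theta_0$ and the strong convexity of $R$.

*Identification of $\mathcal J$.* Take any decomposition $\nu=\sum\nu_i$ and an optimal pure restriction $\nu|_A$. By (9), some $\nu_i|_A$ satisfies the hypotheses of (14) with $c=0$. Therefore
$$
\mathcal J(\nu)\le\max_i\mathcal P_\eta(\nu_i)+C_\eta\delta^2.\tag{15}
$$
The partition of Lemma 2 has $\max_i\mathcal P_\eta(\nu_i)\le\mathcal J(\nu)$, its small cell being irrelevant by (11). Hence $\mathcal J-\mathcal P^*\to0$ when $N\to\infty$ and then $\eta\to0$.

Both $F$ and $\underline F$ are additive over products, because the sum of the two minimizing functions $g$ is stationary. For a product measure we may thus use the product of two such partitions.

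*One step.* We claim that, with probability at least $1-e^{-\sqrt N}$,
$$
|\mathcal J(\nu')-\mathcal J(\nu)|\le\delta\,\omega(\eta)+o(\delta),\tag{16}
$$
uniformly in $\nu$ and $n$. It suffices to argue along convergent subsequences. Apply Lemma 3 to an optimal $\nu|_A$ and to the pure cells $\nu_i$ of Lemma 2.

For the lower bound, let $(\kappa,\theta_0)$ be optimal for $\nu|_A$. Partition $(\nu|_A)'$ by Lemma 2. By (9), one pure cell carries its free energy at $(\kappa,\theta_0)$, up to $\delta^2$. By Lemma 3, the functional $\psi$ of this cell satisfies the hypotheses of (14) with $c=\delta\mathcal E$ and $\epsilon=o(\delta)$. Lemma 4 gives the lower bound in (16).

For the upper bound, apply (15) to $\nu'=\sum\nu_i'$. This gives $i$ and $\kappa$ such that
$$
\mathcal J(\nu')\le\min_\Theta\big(J(\nu_i')+R\big)+o(\delta).
$$
The lower bound just proved shows that $i$ is not the small cell. Evaluate the right side at the minimizer of $J(\nu_i)+R$. Lemma 3 yields
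$$
\mathcal J(\nu')\le\min_\Theta\big(J(\nu_i)+R\big)+\delta\mathcal E+o(\delta).
$$
The minimum is at most $\mathcal J(\nu)$. If it is below $\mathcal J(\nu)-\delta\sup|\mathcal E|$, we are done. Otherwise $\kappa$ is within $O(\delta)$ of optimal for $\nu_i$, and Lemma 4 applies. This proves (16).

*Conclusion.* Start from $n=N$ and repeat the step until $n/N=\alpha_0+O(\delta)$. Call the final measure $\nu_{\rm end}$. The total error from (16) is at most $\omega(\eta)+o(1)$. By (11), up to errors that vanish as $N\to\infty$ and $\eta\to0$,
$$
0\le\mathcal P^*(\nu)-N^{-1}\ln|\nu_{\rm end}|\le2L\sqrt{\alpha_0}.
$$

The successive frames are blocks of rows of two independent Haar matrices $V_1,V_2$. Put $V=V_2^{\rm T}V_1$. Concavity and positivity of $\Omega$ give $|\nu_{\rm end}|\le\mathcal Z(\nu)$.

Given $V$, the matrix $V_2$ is still Haar. So, with high probability, most of the Gibbs measure in (3) consists of labels for which $V_1a_1$, $V_2a_2$ and their sum have nearly equal norms in all blocks. These labels pass the cutoff in (12). Therefore
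$$
0\le N^{-1}\ln\big(\mathcal Z(\nu)/|\nu_{\rm end}|\big)\le2L\alpha_0+o_P(1).
$$
Since $2L\alpha_0\le2L\sqrt{\alpha_0}\le5L^2\sqrt{1-\tau}$, the theorem follows. ∎

## 4. Examples

In this section $\beta$ is a large smoothing parameter and $\tau=1-\beta^{-6}$. The limit $N\to\infty$ is taken before $\beta\to\infty$.

### 4.1. Arbitrary patterns and arbitrary priors

Let $\nu_\beta$ be the image under $(w,x)\mapsto(\beta w,\beta x)$ of
$$
\mu(dw)\otimes e^{U(x)}\mathbf 1\{|x|\le3\sqrt N\}\,\mathcal N(0,\beta^{-1}I)(dx).
$$

**Corollary 1.** *For every prior $\mu$ on $S_N$ and every $L_0\sqrt N$-Lipschitz $U$,*
$$
N^{-1}\ln\mathcal V=\mathcal P^*(\nu_\beta)-\Omega(\beta^2)-\beta/2+O(\beta^{-1/2})+o_P(1).
$$
*The implied constant depends only on $L_0$.*

*Proof.* Let $v$ be uniform on $S_N$ and let $\xi$ be a standard Gaussian vector. Write the kernel of (3) as a spherical average and complete the square:
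$$
\mathcal Z(\nu_\beta)=e^{\beta N/2+o(N)}\int\mu(dw)\,\mathbb E\Big[e^{\beta v\cdot Vw+U(v+\xi/\sqrt\beta)};\ |v+\xi/\sqrt\beta|\le3\sqrt N\Big].
$$
The weight $e^{\beta v\cdot Vw}$ has mass $e^{N\Omega(\beta^2)+o(N)}$. After it is normalized, the probability that $|v+\xi/\sqrt\beta-Vw|>\epsilon\sqrt N$ is at most $e^{-c\beta\epsilon^2N}$ for $\epsilon\ge C/\sqrt\beta$. The Lipschitz bound and Theorem 1 with $L=3\beta$ finish the proof. ∎

### 4.2. Storage by an arbitrary set of weights

Let $\nu_\beta^\circ$ be the law of $(\beta w,\beta x)$, where $w$ and $x$ are independent and uniform on maximal $\sqrt N/\beta$-separated subsets of $W$ and $W_0$.

**Corollary 2.** *For all nonempty $W,W_0\subset S_N$,*
$$
\sqrt{4-d^2}=\beta^{-1}\mathcal P^*(\nu_\beta^\circ)+O(\beta^{-1}\ln\beta)+o_P(1).
$$

*Proof.* Each separated subset has at most $(3\beta)^N$ points, and $\Omega(r)=\sqrt r+O(\ln(2+r))$. Hence $N^{-1}\ln\mathcal Z$ is within $O(\ln\beta)$ of $\beta\sup|Vw+x|/\sqrt N=\beta\sqrt{4-d^2}$. Apply Theorem 1. ∎

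This decides whether some allowed weight lies within $o(\sqrt N)$ of an exact classifier. If $d$ stays positive, storage is impossible. If $d\to0$ and $\|X_0\|$ is bounded, some allowed weight attains any fixed smaller margin on all but $o(N)$ patterns. The corollary does not decide whether the remaining $o(N)$ errors can be removed.

### 4.3. Binary weights and a concave log-likelihood

In the notation of section 3.1, put
$$
\mathcal A_w=\mathcal C_{b_1}[\ln\cosh\beta z]+\frac{\beta^2}{2\lambda_1}-\Omega(\beta^2),\qquad\mathcal A_u=\frac1N\,\mathcal C_{b_2}\Big[\ln\mathbb E_\xi\,e^{U(z+\xi/\sqrt{\lambda_2})}\Big].
$$
The first term is one-dimensional. The patterns and labels appear only in the second.

**Corollary 3.** *Let $\mu$ be uniform on $\{\pm1\}^N$, let $f$ be concave and Lipschitz, let $\|X_0\|$ be bounded, and let $\limsup p/N<1$. Then, for all labels,*
$$
\frac1N\ln\mathcal V=\sup_\kappa\inf_{m,\ell}\{\mathcal A_0+\mathcal A_w+\mathcal A_u\}+O(\beta^{-1/2})+o_P(1).\tag{17}
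$$

*Proof.* We may assume $U(0)=0$. Let $\tilde\nu$ be $\nu_\beta$ without the cutoff. Its functional $\tilde J$ is finite for $\ell_2>\beta$, and it is convex by the proof of Lemma 1.

Integrate out $x$ in the enlarged system, apply (10), and rename $\ell_2-\beta$ as $\ell_2$. Then $\tilde J-\Omega(\beta^2)-\beta/2$ becomes the expression in (17), with $U$ replaced by $U_\beta=\ln\mathbb E\,e^{U(\cdot+\xi/\sqrt\beta)}$. Since $|U_\beta-U|\le CN/\sqrt\beta$, it suffices to show that $\mathcal P^*(\nu_\beta)=\mathcal P(\tilde\nu)+o(1)$. The inequality $\le$ holds by monotonicity.

For the reverse inequality, let $(\kappa,\theta_0)$ be optimal in $\mathcal P_\eta(\tilde\nu)$. The kernel of $X_0$ contributes a term that diverges like $-\ln\ell_2$ as $\ell_2\to0$. The other coordinates contribute at least $-C$, as one sees by restricting them to a ball. So $\ell_2$ is bounded away from zero at $\theta_0$.

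Near $\theta_0$, the second derivatives of $\tilde J$ are bounded uniformly in $N$. Only the term $\mathcal A_u$ needs an argument. Treat $\xi/\sqrt{\lambda_2}$ as a last time interval with $m=1$. The terminal function $U_\beta$ is concave with bounded Hessian, and (4) preserves concavity by Prékopa's theorem. The tilted drift is therefore contractive, so the path $Z$ is a Lipschitz function of its Brownian motion. The variable $Y$ of Appendix A is now the sum of a martingale of variance $O(N)$ and a function of the path with gradient $O(\sqrt N+\sup_t|Z_t|)$. The Gaussian Poincaré inequality gives $\operatorname{Var}Y\le CN$, and (A.1) gives the bound.

Stationarity in $\ell_2$ gives $\mathbb E|v_2|^2=(1+O(\eta))N$. Hence $\mathbb E|x|^2\le4N$ for large $\beta$ and small $\eta$, and the cutoff event has probability at least $1/2$. By (8) at a fixed $t>0$, imposing it gives $D_t\ge-C$ with probability bounded below. The martingale part of the supermartingale $D$ has variance $O(N)$, so $D_0\ge-C\sqrt N$.

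Thus $J(\nu_\beta)\le\tilde J$, with equality at $\theta_0$ up to $o(1)$. Apply the argument for (14), with $\varphi=\tilde J$, to the dominant pure cell of $\nu_\beta$. This gives $\mathcal J(\nu_\beta)\ge\mathcal P_\eta(\tilde\nu)-o(1)$. ∎

Equation (17) has the three-term form of the replica free energy in [1]. For orthogonal patterns, $\mathcal A_u$ is $p/N$ times a one-dimensional functional.

## 5. Summary

We have evaluated the quenched integral (3) for arbitrary measures. For data in random orientation, this gives the Gardner volume for every Lipschitz log-likelihood and bounded pattern matrix. It also gives the distance to exact storage for every set of weights. Neither replica symmetry nor a model for the correlations is assumed.

Three questions are not treated here: removing the last $o(N)$ classification errors, deciding when the optimal $m$ is replica symmetric, and replacing $V$ by a deterministic matrix.

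## Appendix A. Proof of Lemma 2

**(i)** Write the Gibbs exponent as
$$
H=\sum_s\Big(a_s\cdot\int\sqrt{b_s'}\,dB_s+\tfrac12\gamma_s|a_s|^2\Big)+g,
$$
where $g$ may vary linearly along the family. Put $\zeta_s=\sqrt{b_s'}\,M_s$. Then $d\Phi=\zeta\cdot dB-\frac12m|\zeta|^2dt$, and $d\tilde B=dB-m\zeta\,dt$ is Brownian under the tilted law. Differentiating twice gives
$$
N\ddot F=\mathbb E\Big[\ddot H+\operatorname{Var}(\dot H\mid B)+\int\big(\tfrac12\ddot m|\zeta|^2+2\dot m\,\zeta\cdot\dot\zeta+m|\dot\zeta|^2\big)dt\Big].
$$
Completing the square shows that $\ddot F\ge-C$.

Put $Y=\dot H+\frac12\int\dot m|\zeta|^2dt$. The martingale $\mathbb E_tY$ has integrand $\dot\zeta$, so $\operatorname{Var}Y=\mathbb E\operatorname{Var}(\dot H\mid B)+\mathbb E\int|\dot\zeta|^2dt$. Consequently
$$
N\ddot F\le CN+2\operatorname{Var}Y.\tag{A.1}
$$

Given the label, $B$ has Wiener density proportional to $\exp(H-\int\Phi(t,Z_t)\,dm)$. This is log-concave, by (a). By the Brascamp–Lieb inequality [13], a function of $B$ that is $c$-Lipschitz in the Cameron–Martin norm then has conditional variance at most $c^2$. Also,
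$$
\frac12\int\dot m|\zeta|^2dt=\int\frac{\dot m}m\,d\Phi-\int\frac{\dot m}m\,\zeta\cdot d\tilde B.
$$
After integration by parts, the first term on the right is $C\sqrt N$-Lipschitz, and so is $\dot H$. The second term has second moment at most $CN$. Hence $\mathbb E\operatorname{Var}(Y\mid\text{label})\le CN$.

Now start from the minimizing $g$, and choose $\dot g$ so that $\mathbb E[Y\mid\text{label}]=0$. By (A.1), $\underline F$ is touched from above at each point by a function with second derivative at most $C$. So it is semiconcave.

**(ii)** Normalize $|\nu|=1$. Choose an $\epsilon$-net $\pi_1,\dots,\pi_I$ of $\Pi$ whose members have $m\ge\epsilon$. Let $g_i$ be the minimizer at $\pi_i$.

Stationarity says that $\mathbb E\,e^{H-\Phi(\tau,Z_\tau)}=1$ for every label. The field is a Brownian motion plus a drift of size $O(\sqrt N)$, so the oscillation of $g_i$ is at most $CN$. Partition the labels according to the values of all $g_i/N$, at resolution $\epsilon$. Some cell $A$ has mass at least $(\epsilon/C)^I$.

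Let $\bar g_i$ be the mean of $g_i$ on $A$. At $\pi_i$, monotonicity gives
$$
F(\nu|_A)\le F(e^{g_i}\nu)-\bar g_i/N+\epsilon.
$$
The tilted law of the label for $e^{g_i}\nu$ is $\nu$. So (8) and Jensen's inequality give, for every $g$ with mean $\bar g$ on $A$,
$$
F(e^{g_i+g}\nu|_A)\ge F(e^{g_i}\nu)+\frac{\bar g}N+\frac{\ln\nu(A)}{\epsilon N}.
$$
By (b), $F-\underline F\le C\epsilon$ on $\Pi$ for $\nu|_A$ when $N$ is large.

Take $\epsilon=\delta^2/(2C)$, with $\delta\to0$ so slowly that $(C/\epsilon)^I\le N^{1/3}$. Remove $A$ and repeat. Fewer than $N^2$ repetitions reduce the mass to $e^{-N^{3/2}}$. ∎

## Appendix B. Proof of Lemma 3

**Step 1. A Gaussian reference system.** Pass to a subsequence along which $q_s$ and $Q_s$ exist. Step 2 shows that they do not depend on this choice. We drop the index $s$ where possible.

In the enlarged system, let $Z^e=\Lambda Z$ be the field and put $\bar v_t=\mathbb E_tv$. By (6), $n^{-1}\mathbb E\operatorname{tr}\nabla^2\Phi^e$ tends to $\chi=\chi_s(q_s(t))$. Per coordinate, the martingale $\bar v$ therefore has quadratic variation $dq$ and covariation $\chi\,dh$ with $Z^e$. The Cauchy–Schwarz inequality gives $dq\ge\chi^2dh$. Hence $c-h$ is a clock.

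In the *reference system*, each coordinate of $a$ is replaced by the endpoint $Y$ of a Brownian motion with clock $c-h$, treated as one more field in (4). Its enlarged terminal function is $(Y+Z^e)^2/(2\lambda)$ plus a constant. Thus $\bar v_t=\chi(Y_t+Z^e_t)$, which has the same $q$, $Q$ and covariation.

In both systems,
$$
\mathbb E_ta=\Lambda\bar v_t-Z_t^e,\qquad\mathbb E_tZ_\tau=\bar v_t-\mathbb E_ta/\lambda.
$$
So the two systems have the same limiting second moment matrix $\Sigma(t)$ of $(\mathbb E_ta,\mathbb E_tZ_\tau)$, and the same matrix $\Sigma$ of $(a,Z_\tau)$, per coordinate.

In the reference system, the Brownian motion of $Y$ enters $\mathbb E_ta$ with coefficient $\Lambda\chi\ge1$. The length of $c-h$ is therefore at most $\mathbb EY^2\le L^2/\alpha_0$. The boundedness of $\mathcal E$ follows.

**Step 2. Concentration of overlaps.** Add to the Gibbs exponent a term $S$ with $|S|\le Ck$. Assume that its gradient and its Hessian, in Hilbert–Schmidt norm, are $O(\sqrt k)$. It may depend on the label, on $Z_\tau$ and on further fields. Then (6) and $M_t=\mathbb E_ta$ hold with $a+\nabla S$ in place of $a$, and with $\mathbb E_t\nabla^2S$ subtracted from $\nabla^2\Phi$. The free energy changes by $O(\delta)$.

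The limiting free energy is differentiable in $\gamma$ and under rescaling of the field on $[0,t]$. Apply (8), at a fixed positive time, to $g=\pm\epsilon|a|^2$ and to $g=\pm\epsilon\,a\cdot Z_t$. At that time $D\le D_0+O_P(\sqrt N)$. Letting $\epsilon\to0$ shows that $|a|^2/n$ and $a\cdot Z_t/n$ converge in probability to constants determined by the limiting free energy.

For $t\le t_1<t_2$, Itô's formula and (6) give
$$
\mathbb E_t\big[a\cdot(Z_{t_2}-Z_{t_1})\big]=\int_{t_1}^{t_2}\mathbb E_t\Big[|a|^2-\int_x^\tau|M|^2dm\Big]db(x)+o(N).
$$
Both $b'$ and $m'$ are bounded below, and $x\mapsto\mathbb E_t|M_x|^2$ is nondecreasing. Hence $\mathbb E_t|M_x|^2/n$ has a deterministic limit for almost every $x>t$, and this limit is independent of $t$ and $S$.

Since $|M_t|^2\le\mathbb E_t|M_x|^2$, comparison of means shows that $|M_t|^2/n$ also concentrates, for almost every $t$. Itô's formula then gives concentration of $|Z_t|^2/n$. Finally, $\mathbb E_tZ_\tau=Z_t+M_t\int_t^\tau m\,db$. So the Gram matrix of the conditional means, divided by $n$, tends to $\Sigma(t)$.

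The quadratic variation of $M$ gives $\mathbb E\int b'\|\nabla^2\Phi\|_{\rm HS}^2dt\le CN$. By (6), $\|\operatorname{Cov}_t(a)\|=o(N)$ in measure. The same holds for $Z_\tau$, whose drift is linear in $M$.

Consequently, for two copies that are conditionally independent after time $t$, the overlap matrix of $(a,Z_\tau)$ tends to $\Sigma(t)$ in $L^1(dm\otimes\mathbb P)$. The self-overlap tends to $\Sigma$.

**Step 3. Interpolation.** Let $S(\alpha,z)$ be a function on $(\mathbb R^k)^4$ with the bounds of Step 2. Let $\Gamma_s$ be independent $k\times n$ matrices with $\mathcal N(0,1/n)$ entries. Let $\Xi$ be the endpoint of $k$ independent copies of the Gaussian martingale $(\mathbb E_ta,\mathbb E_tZ_\tau)$ of the reference system, treated as a field in (4).

Add to the exponent the term $S\big(\sqrt\vartheta\,(\Gamma a,\Gamma Z_\tau)+\sqrt{1-\vartheta}\,\Xi\big)$. Gaussian integration by parts gives
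$$
\frac d{d\vartheta}N\,\mathbb EF=\frac12\sum_s\mathbb E\Big[(\partial^2S+\partial S\,\partial S):(R^{11}-\Sigma)-\int\partial S^1\partial S^2:(R^{12}_t-\Sigma(t))\,dm(t)\Big].
$$
Here $R^{11}$ and $R_t^{12}$ are the $2\times2$ overlap matrices of Step 2, and the derivatives of $S$ are summed over the $k$ coordinates. These sums are $O(k)$, so the right side is $o(k)$. The event $\|\Gamma_s\|>2$ contributes a negligible amount.

By (c), adding $S(\Gamma a,\Gamma Z_\tau)$ therefore changes $N\,\mathbb EF$ by the same amount, up to $o(k)$, as adding $S$ to the $k$-dimensional reference system.

**Step 4. The connection.** Passing from $\nu$ to $\nu'$ means imposing the cutoff in (12) and adding
$$
S_0(\alpha,z)=k\Omega(|\alpha_1+\alpha_2|^2/k)-\sum_s\big(z_s\cdot\alpha_s+\tfrac12\gamma_s|\alpha_s|^2\big),\qquad z_s=O_s^{\rm T}Z_s(\tau).
$$
In the reference system, adding $S_0$ changes the value of (4) by $k\mathcal H+o(k)$, where
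$$
\mathcal H=\min_\lambda G(\lambda,c_1+c_2-h_0)-\sum_s\big[G(\lambda_s,c_s)-G(\lambda_s,h_s)\big].
$$
The sum comes from (10). For the first term, the definition of $\Omega$ gives the upper bound. At the minimizing $\lambda$, the quantity $|Y_1+Y_2|^2/k$ concentrates at $\lambda^2-\lambda$, where that bound is attained. So (8) gives the lower bound.

We now approximate $S_0$ by bounded functions. Let $\bar z$ be a smooth radial truncation that equals $z$ for $|z|\le K_1\sqrt k$. Let $\phi^-\le\phi^+$ be smooth functions of $\alpha/\sqrt k$, with values in $[0,1]$, that enclose the indicator in (12). We take $\phi^-=1$ on the cutoff set shrunk by a factor of two, and $\phi^+=0$ outside its double. Put
$$
S^\pm=\phi^\pm S_0(\alpha,\bar z)-(1-\phi^\pm)K_2k.
$$

On the support of $\phi^+$, replacing $z$ by $\bar z$ changes the exponent by at most $C\sqrt k\,(|z|-K_1\sqrt k)_+$. Once $S_0$ has been added, nothing else depends on $z$. For large $K_1$, a Gaussian tail bound shows that the replacement costs $O(1)$. Together with (9), this gives
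$$
F(\nu')\le F[S^+]+o(\delta),\qquad F[S^-]\le\max\{F(\nu'),F(\nu)-K_2\delta\}+o(\delta),\tag{B.1}
$$
where $F[S]$ denotes the free energy with $S$ added.

For large $K_2$, the same estimates bound the reference increments of $S^\pm$ above by $k\mathcal H+o(k)$. For the lower bound, apply (8) to the reference system with $S_0$ added. There $Y$ has drift $O(\sqrt k)$, so for large $K$ we have $S^\pm=S_0$ with probability $1-e^{-ck}$.

We can couple $\Gamma_s=(I+O(\sqrt\delta))\,O_s^{\rm T}$ with overwhelming probability. Replacing one by the other changes $S^\pm$ by $O(k\sqrt\delta)$, uniformly. Hence $\mathbb EF[S^\pm]=F(\nu)+\delta\mathcal H+o(\delta)$.

The function $F[S^\pm]$ is $C$-Lipschitz in the frames. By concentration on the Stiefel manifold, it deviates from its mean by $\delta^2$ with probability at most $2e^{-c\delta^4N}$. A union bound over the measures and over a $\delta^2$-net of parameters gives the required events. Now (B.1) gives $F(\nu')=F(\nu)+\delta\mathcal H+o(\delta)$. Since $\mathcal H-\mathcal A_0=\mathcal E$, the lemma follows. ∎

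## Appendix C. Proof of Lemma 4

**Step 1. Stationarity.** After $N\to\infty$, the functional $J$ is continuously differentiable along segments in $(\kappa,\theta)$, by Lemma 2. The minimizer $\theta$ of $J+R$ is unique. The first-order conditions therefore hold in both $\theta$ and $\kappa$. The condition in $\ell_s$ gives $Q_s=1+O(\eta)$.

Put $\Delta_s(r)=\int_r^1(\rho_s-\rho_0)$ and
$$
\bar q=\sum_s\kappa_sq_s,\qquad I(t)=\int_0^tu^3\sum_s\kappa_s\Delta_s(m)\,dx,\qquad\tilde q(t)=t-\frac{2I(t)}{u(t)^2}.
$$
Apply (7) to the enlarged system, and use $\dot u=-u^2\int_t^\tau\dot m$. Up to terms proportional to $Q_s-1$,
$$
\frac{2N}n\dot J=\int\dot m\,u^2(\bar q-\tilde q)\,dt-\int\dot\kappa\,u^2\big(\Delta_1(m)-\Delta_2(m)\big)dt.\tag{C.1}
$$

Suppose that the lemma fails along a sequence $\eta\to0$. Pass to a subsequence along which $\kappa$ converges weakly, the scalar parameters converge, and all the monotone functions converge almost everywhere. In the limit $Q_s=1$. Also $q_s(t-)\le\rho_s(r)\le q_s(t+)$ at $t=\rho_0(r)$, for almost every $r$, with the conventions $q_s(0-)=0$ and $q_s(\tau+)=1$.

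The first-order conditions pass to the limit. They now hold along the chord to any admissible $u$, and hence along chords in $m$. By (C.1):

1. For almost every $t$, $\kappa_s(t)>0$ implies $\Delta_s(m(t))=\Delta(m(t))$, where $\Delta=\min(\Delta_1,\Delta_2)$.
2. The measure $dm$ is supported on the maximizers of $t\mapsto\int_0^tu^2(\bar q-\tilde q)$.

**Step 2. We show that $\Delta\equiv0$.** Put
$$
E_s(r)=\Delta_s(r)+\int_0^r\big(\tilde q(\rho_0)-\rho_0\big),\qquad E=\min(E_1,E_2).
$$
Then $E_s'=\tilde q(\rho_0)-\rho_s$.

Let $t<\tau$ be in the support of $dm$. By condition 2, $\bar q\le\tilde q$ on a set of positive measure in every right neighbourhood of $t$. By condition 1, some species $s$ therefore satisfies
$$
E_s(m(t))=E(m(t)),\qquad q_s(t+)\le\tilde q(t).
$$
Similarly, for every $t$ in the support, some species $s'$ satisfies
$$
E_{s'}(m(t-))=E(m(t-)),\qquad q_{s'}(t-)\ge\tilde q(t).
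$$
At $t=0$ this holds because $\tilde q(0)=0$.

It follows that $E'=0$ almost everywhere outside the intervals that correspond to atoms of $dm$. On the interval of an atom at $t<\tau$, the function $E$ is concave and is at most its value at either endpoint. So it is constant there. On the interval of an atom at $\tau$, we obtain only $E(1)\le E(m(\tau-))$.

For $t<\tau$ we have thus shown that
$$
\Delta(m(t))=\Delta(0)+2\int_{[0,t]}Iu^{-2}\,dm,\qquad I'=u^3\Delta(m).
$$
This is a Volterra system with a positive kernel. So $\Delta$ and $I$ have the sign of $\Delta(0)$, and both vanish if $\Delta(0)=0$. If $dm$ has no atom at $\tau$, then $\Delta(1)=0$ forces $\Delta\equiv0$.

Suppose that there is an atom at $\tau$. The inequality $E(1)\le E(m(\tau-))$ forces $\Delta(0)\ge0$. By concavity on the last interval, $\Delta_1,\Delta_2\ge0$ on all of $[0,1]$. Hence $\chi_s\le1/u$ on $[0,\tau]$, and $\rho_s(1-)\ge\tau$.

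Each $c_s$ then has length at least $h_0(\tau)$. So $c_1+c_2-h_0$ has length at least
$$
h_0(\tau)\ge\frac\tau{1-\tau}=\frac{3L^2}{\alpha_0}.
$$
This contradicts the bound $2L^2/\alpha_0$ from Lemma 3.

**Step 3. Cancellation.** Write $c_0=h_0$, $c_3=c_1+c_2-c_0$ and $\lambda_3=\lambda_1+\lambda_2-\lambda_0$. Regard each clock as a function of $r=m$, and put $U_i(r)=\lambda_i-\int_r^{\rm end}m\,dc_i$. Then $U_3=U_1+U_2-U_0$, and
$$
1/U_i(r)=1-r\rho_i(r)-\int_r^1\rho_i,\qquad c_i(0+)=\rho_i(0+)\,U_i(0+)^2\qquad(i=0,1,2).
$$

Since $\Delta\equiv0$, for almost every $r$ one species has $\Delta_s(r)=0$ and $\rho_s(r)=\rho_0(r)$. Hence $(U_1(r),U_2(r))$ is a permutation of $(U_0(r),U_3(r))$. Letting $r\to0$ gives the same statement for the pairs $(c_i(0+),U_i(0+))$.

For a smooth function $\Psi$, the relation $dU_i=r\,dc_i$ gives
$$
\int\Psi'(U_i)\,dc_i-\Psi(\lambda_i)=c_i(0+)\Psi'(U_i(0+))+\int_{(0,1)}\frac{d\Psi(U_i(r))}r-\Psi(U_i(1-)).
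$$
The sum of this expression over $i=1,2$ therefore equals its sum over $i=0,3$.

Take first $\Psi(x)=-1/x$. The left side is then $1-2\partial_\lambda G(\lambda_i,c_i)$, which equals $1$ for $i=0,1,2$. So $\lambda_3$ minimizes the convex function $G(\cdot,c_3)$.

Now take $\Psi=\ln$. This gives
$$
G(\lambda_3,c_3)+G(\lambda_0,c_0)=G(\lambda_1,c_1)+G(\lambda_2,c_2).
$$
All $U_i$ are bounded below, so (13) is continuous along our subsequence. Thus $\mathcal E\to0$, which is a contradiction. ∎
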